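\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Non-Adaptive Learning of a Hidden Hypergraph with Quasi-Polylogarithmic Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Learning a hypergraph with $n$ vertices, $s$ edges and rank $r\le s$ from non-adaptive edge-detecting queries takes $\Omega(N\log n)$ queries for large $n$, where $N=(s+r)\binom{s+r}{r}/\log\binom{s+r}{r}$. The best known deterministic polynomial time algorithm asks $N^{1+o(1)}\log n$ queries. We reduce the overhead $N^{o(1)}$ to $2^{O((\log\log N)^3)}$ for all parameters, and to $(\log N)^{O(1)}$ when $r\le(\log n)^{1-\epsilon}$ or $s$ is close to $r$. The running time is linear in the total length of the queries. We also construct $(n,k)$-universal sets of size $2^kk^{O(1)}\log n$ in time $2^kk^{O(1)}n\log n$, improving the size $2^kk^{O(\log k)}\log n$ of Naor, Schulman and Srinivasan.
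\end{abstract}

\section{Introduction}
A hypergraph on the vertex set $[n]=\{1,\ldots,n\}$ is hidden from us. It has at most $s$ edges, each of size at most $r$, and no edge contains another. An {\it edge-detecting query} presents a set of vertices and is told whether some edge lies inside it. We want to fix a short list of queries in advance and recover the hypergraph from the answers, deterministically and efficiently.

The problem comes from molecular biology, where the edges are the combinations of molecules that produce a reaction and a query is an experiment \cite{T99,DH06}. There the rank is small compared with the number of edges. We assume throughout that $2\le r\le s$ and $s+r\le n$.

Reading each edge as a conjunction of variables turns the hypergraph into a monotone DNF with at most $s$ terms of size at most $r$ (an $s$-term $r$-MDNF), and turns the queries into membership queries. We work in this language. For adaptive algorithms see \cite{AC06,ABM14}.

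Non-adaptive learning is governed by cover-free families (CFF, Section~\ref{CFF}). The queries of any non-adaptive algorithm form an $(n,(s-1,r))$-CFF \cite{DH06}. By the bound of Stinson, Wei and Zhu \cite{SWZ00}, for large $n$ there must then be $\Omega(N(s,r)\log n)$ queries, where
$$N(s,r)=\frac{s+r}{\log\binom{s+r}{r}}\binom{s+r}{r}.$$
We write $N=N(s,r)$. The {\it overhead} of an algorithm is its number of queries divided by $N\log n$.

In the other direction, any $(n,(s,r))$-CFF determines the target \cite{GHTW06}, but the direct decoder examines all $\binom nr$ possible terms. Abasi, Bshouty and Mazzawi \cite{ABM} gave the first deterministic polynomial time algorithm with overhead $N^{o(1)}$, for $r=\omega(1)$. Their overhead has two sources. One is a reduction in the number of variables, which costs a factor of about $(rs)^2$. The other is the explicit CFF that they use. The constructions of Bshouty \cite{B15} and of Fomin, Lokshtanov and Saurabh \cite{FLS14} lose factors $r^{O(r)}$ and $2^{O(s/\log\log s)}$, respectively. Bshouty and Gabizon \cite{BG} reach $N^{o(1)}$ for all $r$ and $s$. In each of these bounds the loss is exponential in $r/\log\log r$ or larger. When $s$ is very close to $r$, the universal sets of Naor, Schulman and Srinivasan \cite{NSS95} do better and give $r^{O(\log r)}$. Later work handles erroneous answers \cite{A18} and speeds up decoding \cite{BKCE19}, at the price of more queries.

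We give an algorithm with overhead
$$2^{O(\log^3 r)}\log^2 s$$
for all $r$ and $s$. The overhead drops to $r^{O(1)}\log^2s$ if $r^{1+\epsilon}\le\log(nN)$ for a constant $\epsilon>0$, and also if $s-r=O(\sqrt{r\log r})$. Both $r$ and $\log s$ are at most $\log N$, so these overheads are $2^{O((\log\log N)^3)}$ and $(\log N)^{O(1)}$. Note that $N$ can be polynomial in $n$ only when $r=O(\log n)$, and that the second bound holds for every $r\le(\log n)^{1-\epsilon}$ and every $s$. We do not know whether polylogarithmic overhead is possible in polynomial time for all parameters.

Here is a comparison of the deterministic polynomial time algorithms. We denote by $Q$ the bound on the number of queries.

\begin{center}
\begin{tabular}{c|c||c|c|}
References & Range & Overhead & Time\\
\hline\hline
\cite{ABM}+\cite{B15} & all & $r^{O(r)}s^{O(1)}$ & $poly(n,Q)$\\
\hline
\cite{ABM}+\cite{FLS14} & all & $2^{O(s/\log\log s)}$ & $poly(n,Q)$\\
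\hline
\cite{ABM}+\cite{BG} & $r=\omega(1)$ & $N^{o(1)}$ & $poly(N)\,n\log n$\\
\hline
\cite{ABM}+\cite{NSS95} & $s-r=O(\sqrt{r\log r})$ & $r^{O(\log r)}$ & $poly(N)\,n\log n$\\
\hline\hline
Ours & all & $2^{O(\log^3r)}\log^2s$ & $O(nQ)$\\
\hline
Ours & $r^{1+\epsilon}\le\log(nN)$ & $r^{O(1)}\log^2s$ & $O(nQ)$\\
\hline
Ours & $s-r=O(\sqrt{r\log r})$ & $r^{O(1)}$ & $O(nQ)$\\
\hline
\end{tabular}
\end{center}

The proof has three ingredients. The first is a hitting set for combinatorial rectangles whose size is {\it linear} in the inverse density. The hitting sets of Linial, Luby, Saks and Zuckerman \cite{LLSZ97}, which were applied to CFFs in \cite{GLP15,BG}, have size polynomial in it. Like \cite{NSS95,FLS14,BG}, we split the variables into buckets. Those constructions pay for finding out how many variables of interest fall in each bucket. Our hitting set needs only the density of the whole rectangle, so this cost disappears. The second ingredient is a universal set of size $2^kk^{O(1)}\log n$. Here the bucket sizes are guessed only roughly, and a few global linear forms make up for the error. The third is a reduction from $n$ variables and $s$ terms to a CFF in which all parameters are polynomial in $r$. It loses only a factor $r^{O(1)}\log^2s$.

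Section 2 fixes notation and lists the known tools. Section 3 constructs CFFs on $poly(r)$ variables, and Section 4 constructs universal sets. Section 5 gives the reduction, the learning algorithm and the main result, Theorem~\ref{main}.

\section{Definitions}

\subsection{Monotone Boolean Functions}
We identify a monotone term with the set of indices of its variables. An assignment $a\in\{0,1\}^n$ satisfies the term $T$ if $a_v=1$ for all $v\in T$. An $s$-term $r$-MDNF is always taken in its unique reduced form, in which no term contains another. A variable is {\it relevant} if it occurs in a term. There are at most $rs$ relevant variables.

\subsection{Learning from Membership Queries}
A {\it membership query} to the target $f$ is an assignment $a$, and its answer is $f(a)$. A {\it non-adaptive proper learning algorithm} receives $n,s,r$, produces all its queries at once, and computes the terms of $f$ from the answers. Its running time includes the construction of the queries. Time is measured on a RAM whose word length is logarithmic in $n$ and in the running time. Logarithms are to base $2$ unless written $\ln$. All constructions are deterministic.

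\subsection{Cover Free Families}\label{CFF}
Let $n\ge s+r$. A set $A\subseteq\{0,1\}^n$ is an {\it $(n,(s,r))$-CFF} if for all disjoint $R,S\subseteq[n]$ with $|R|=r$ and $|S|=s$, some $a\in A$ is $1$ on $R$ and $0$ on $S$. The same then holds for smaller $R$ and $S$. The set $A$ is {\it $(n,k)$-universal} if its projection on any $k$ coordinates is all of $\{0,1\}^k$. An $(n,s+r)$-universal set is an $(n,(s,r))$-CFF.

For $p=r/(s+r)$, the most likely number of successes in $s+r$ trials with success probability $p$ is $r$. Therefore
\begin{equation}\label{mode}
p^r(1-p)^s\ \ge\ \frac{1}{(s+r+1)\binom{s+r}{r}}.
\end{equation}

\subsection{Hash Functions and Sample Spaces}
If $d$ is a power of two, polynomials over a field of characteristic two give a $k$-wise independent family of at most $(2\max\{m,d\})^k$ functions $[m]\to[d]$. We also use two published constructions.

\begin{lemma}[\cite{B15}]\label{PHF}
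For $2\le k\le n$ one can construct, in time $k^{O(1)}n\log n$, a family of $O(k^2\log n)$ functions $[n]\to[m]$, where $m=O(k^2)$, such that on every $k$-subset of $[n]$ one of them is injective.
\end{lemma}

\begin{lemma}[\cite{EGLNV98}]\label{space}
Given $m$, $k$ and $p,\delta\in(0,1)$, one can construct in time $poly(m,2^k,1/\delta)$ a multiset $\Omega\subseteq\{0,1\}^m$ such that every $I\subseteq[m]$ with $|I|\le k$ satisfies
$$\Big|\Pr_{y\in\Omega}[y_v=1\mbox{ for all }v\in I]-p^{|I|}\Big|\le\delta.$$
\end{lemma}

The {\it density} of a subset of a finite set is the fraction of the points that it contains. The next lemma is the standard greedy method.

\begin{lemma}\label{greedy}
Let $K\ge2$ subsets of a finite set $\Omega$ be given. Each of the following lists can be found with $O(K|\Omega|)$ membership tests and additions per point.
\begin{enumerate}
\item If all densities are at least $\rho$, a list of at most $1+(\ln K)/\rho$ points that meets every subset.
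\item If all densities are at least $1-1/(4d)$, a list of $O(d\log K)$ points that meets the intersection of any $d$ of the subsets.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, repeatedly take a point that lies in at least a $\rho$ fraction of the subsets not yet met.

For 2, give a subset weight $2^j$ if $j$ of the points chosen so far lie outside it. By averaging, some next point multiplies the total weight by at most $1+1/(4d)\le2^{1/(2d)}$. After $L>2d\log K$ steps, each subset misses at most $\log K+L/(2d)<L/d$ of the chosen points.\qed
\end{proof}

\section{The First Construction}
This section constructs an $(m,(s,r))$-CFF for $m=poly(r)$. We begin with products of nonnegative functions over a small alphabet. The first lemma says that, for some $j$, trying about $2^j$ fixed points finds a value about $2^j$ times the average.

\begin{lemma}\label{layer}
Let $d,D\ge2$ be powers of two, $J=d\log D$ and $\Gamma=(dD)^2$. In time $(dD)^{O(dD)}$ one can construct sets $Y_0,\ldots,Y_J\subseteq[D]^d$ with $|Y_j|\le2^j\Gamma$ and the following property. For every function $F(y)=\prod_{i=1}^df_i(y_i)$ with $f_i:[D]\to[0,\infty)$ and $\E F>0$, there are $j$ and $y\in Y_j$ such that
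$$F(y)\ge\frac{2^j}{\Gamma}\,\E F.$$
Here the expectation is over a uniform point of $[D]^d$.
\end{lemma}
\begin{proof}
Call a product $\tilde F=\prod_i\tilde f_i$ {\it rounded} if all values of all $\tilde f_i$ are multiples of $1/(2d)$ in $[0,D]$. There are at most $K=(2dD+1)^{dD}$ rounded products. For each $j$, consider the sets
\begin{equation}\label{level}
\{y\ |\ \tilde F(y)\ge2^j/\Gamma\},\qquad\tilde F\mbox{ rounded},
\end{equation}
that have density at least $2^{-j}$. Let $Y_j$ meet all of them. By Lemma~\ref{greedy} it can be found in the stated time, with $|Y_j|\le2^j(1+\ln K)\le2^j\Gamma$.

Now let $F$ be given. By scaling, assume $\E f_i=1$ for all $i$. Then $f_i\le D$. Round each $f_i$ down to a multiple of $1/(2d)$. This gives a rounded $\tilde F\le F$ with $\E\tilde F\ge(1-1/(2d))^d\ge1/2$. Let $\tilde F_1\ge\cdots\ge\tilde F_{2^J}$ be its values at the $2^J$ points of $[D]^d$. Grouping the indices into dyadic intervals gives
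$$2^{J-1}\le\sum_u\tilde F_u\le\sum_{j=0}^J2^{J-j}\tilde F_{2^{J-j}}.$$
So for some $j$ we have $\tilde F_{2^{J-j}}\ge2^j/(2J+2)\ge2^j/\Gamma$. For this $j$ the set (\ref{level}) has density at least $2^{-j}$, and therefore contains a point of $Y_j$.\qed
\end{proof}

For a large alphabet we apply the lemma to one digit at a time. The values of $j$ are unknown, but their sum is bounded because a probability cannot exceed~$1$.

\begin{lemma}\label{rect}
Let $d,D\ge2$ be powers of two, $\ell\ge1$ and $0<\rho\le1$. There is a set $X\subseteq([D]^\ell)^d$ of size at most $(dD)^{6\ell}/\rho$ that meets every rectangle $A_1\times\cdots\times A_d$, $A_i\subseteq[D]^\ell$, of density at least $\rho$. It can be constructed in time $(dD)^{O(dD)}+(dD)^{O(\ell)}/\rho$.
\end{lemma}
\begin{proof}
View a point as a $d\times\ell$ matrix over $[D]$. It lies in the rectangle if row $i$ is in $A_i$ for all $i$. For every $(j_1,\ldots,j_\ell)\in\{0,\ldots,J\}^\ell$ with
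\begin{equation}\label{budget}
2^{j_1+\cdots+j_\ell}\le\Gamma^\ell/\rho,
\end{equation}
put in $X$ all matrices whose $u$th column is in $Y_{j_u}$ for each $u$. There are at most $\Gamma^\ell$ such tuples, and each contributes at most $\Gamma^{2\ell}/\rho$ matrices. This gives the size and the time.

Fix a rectangle of density at least $\rho$. We choose the columns of a matrix in order. Let $\pi_u$ be the probability that the matrix lies in the rectangle when its first $u$ columns are as chosen and the others are uniform. Thus $\pi_0\ge\rho$.

Suppose that $u-1$ columns have been chosen and $\pi_{u-1}>0$. The rows are independent, so $\pi_u$, as a function of the $u$th column, is a product as in Lemma~\ref{layer}. Its expectation is $\pi_{u-1}$. Hence we can choose $j_u$ and a column in $Y_{j_u}$ such that $\pi_u\ge2^{j_u}\pi_{u-1}/\Gamma$. At the end,
$$1\ge\pi_\ell\ge2^{j_1+\cdots+j_\ell}\rho/\Gamma^\ell>0.$$
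So (\ref{budget}) holds and the matrix is in $X$. Since $\pi_\ell$ is $0$ or $1$, the matrix also lies in the rectangle.\qed
\end{proof}

We now turn the cover-free condition into a rectangle. The use of truncated inclusion--exclusion in the proof follows \cite{EGLNV98}.

\begin{theorem}\label{small}
Fix constants $c$ and $0<\epsilon\le1$. Let $2\le r\le s$ and $s+r\le m\le r^c$. An $(m,(s,r))$-CFF of size at most $M$ can be constructed
\begin{enumerate}
\item in time $O(M)$, where $M=2^{O(\log^2r\cdot\log(2s/r))}\binom{s+r}{r}$;
\item in time $O(M+2^{r^{1+\epsilon}})$, where $M=r^{O(1)}\binom{s+r}{r}$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $r$ is bounded by a constant, take $\{0,1\}^m$. So let $r$ be large. Put $p=r/(s+r)\le1/2$ and $\mu=p^r(1-p)^s$. We will choose powers of two $2\le d,D\le r^2$ and an even integer $k$ with
\begin{equation}\label{cond}
\left(\frac{4er}{dk}\right)^k\le\frac1{8d^2}.
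\end{equation}

{\it Construction.} Let $\delta=(p^2/(4e))^k/(4d)$. Take $\Omega$ from Lemma~\ref{space} with parameters $2k$ and $\delta/2$, and let $\ell$ be least with $D^\ell\ge2|\Omega|/\delta$. Listing $\Omega$ cyclically defines a map $G:[D]^\ell\to\Omega$. For uniform $y$, the distribution of $G(y)$ is within statistical distance $\delta/2$ of uniform. Therefore
\begin{equation}\label{fool}
\big|\Pr_y[G(y)\mbox{ is $1$ on }I]-p^{|I|}\big|\le\delta\quad\mbox{for }|I|\le2k,
\end{equation}
and
$$\ell=O\left(1+\frac{k\log(1/p)+\log r}{\log D}\right).$$
Let ${\cal H}$ be a $k$-wise independent family of $r^{O(k)}$ functions $[m]\to[d]$. Let $X$ be the set of Lemma~\ref{rect} for $\rho=\mu/2$. For every $h\in{\cal H}$ and $(x_1,\ldots,x_d)\in X$, output the assignment $a$ given by
$$a_v=G(x_{h(v)})_v,\qquad v\in[m].$$
By (\ref{mode}), the number of assignments is at most $r^{O(k+\ell)}\binom{s+r}{r}$. The time is of the same form, plus $(dD)^{O(dD)}$.

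{\it Correctness.} Let $R$ and $S$ be disjoint, with $|R|=r$ and $|S|=s$. For $h\in{\cal H}$ let $R_i=R\cap h^{-1}(i)$ and $S_i=S\cap h^{-1}(i)$, with sizes $r_i$ and $s_i$. By $k$-wise independence, $ps\le r$ and (\ref{cond}),
$$\E_h\sum_{i=1}^d\left[\binom{r_i}{k}+\binom{s_i}{k}p^k\right]\le2d\left(\frac{er}{dk}\right)^k\le\frac{4^{-k}}{4d}.$$
Fix $h$ for which the sum is at most $4^{-k}/(4d)$. Then $r_i<k$ for all $i$. Also $ps_i\le k$, since otherwise $\binom{s_i}{k}p^k\ge(ps_i/k)^k>1$. As $p\le1/2$, this gives $(1-p)^{s_i}\ge4^{-ps_i}\ge4^{-k}$.

Let $A_i$ be the set of $y\in[D]^\ell$ such that $G(y)$ is $1$ on $R_i$ and $0$ on $S_i$. Since $k$ is even, the Bonferroni inequalities and (\ref{fool}) show that the density of $A_i$ is at least
\begin{align*}
&\sum_{I\subseteq S_i,\ |I|<k}(-1)^{|I|}\Pr_y[G(y)\mbox{ is $1$ on }R_i\cup I]\\
&\qquad\ge p^{r_i}\sum_{j<k}\binom{s_i}{j}(-p)^j-\delta\sum_{j<k}\binom{s_i}{j}\\
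&\qquad\ge p^{r_i}(1-p)^{s_i}-p^{r_i}\binom{s_i}{k}p^k-\delta\sum_{j<k}\binom{s_i}{j}.
\end{align*}
We have $\sum_{j<k}\binom{s_i}{j}\le p^{-k}(1+p)^{s_i}\le(e/p)^k$. So each of the two subtracted quantities is at most $p^{r_i}4^{-k}/(4d)$, and the density of $A_i$ is at least $(1-1/(2d))\,p^{r_i}(1-p)^{s_i}$. The rectangle $A_1\times\cdots\times A_d$ thus has density at least $\mu/2$ and contains a point of $X$. The corresponding assignment is $1$ on $R$ and $0$ on $S$.

{\it Parameters.} For 1, take $D=2$ and $d=\Theta(r/\log r)$, with a constant so small that the term $(dD)^{O(dD)}$ is at most $2^r\le\binom{s+r}{r}$. Let $k$ be the least even integer that is at least $8er/d$ and at least $\log(8d^2)$. Then (\ref{cond}) holds, $k=O(\log r)$ and $\ell=O(\log r\cdot\log(2s/r))$.

For 2, let $D$ and $d$ be the least powers of two that are at least $r^{\epsilon/3}$ and $r^{1+\epsilon/3}$, respectively. Let $k$ be the least even integer that is at least $15/\epsilon$. The left side of (\ref{cond}) is at most $r^{-5}$, so (\ref{cond}) holds. Both $k$ and $\ell$ are bounded by constants, and $(dD)^{O(dD)}=2^{O(r^{1+2\epsilon/3}\log r)}\le2^{r^{1+\epsilon}}$.\qed
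\end{proof}

\section{The Second Construction}
This section constructs universal sets. Naor, Schulman and Srinivasan \cite{NSS95} split the $k$ coordinates into $d=\Theta(\log k)$ buckets, each small enough for exhaustive search, and lose a factor $poly(k)$ in every bucket. We use the same number of buckets, but guess their sizes only to within about one standard deviation, which leaves $2^{O(d)}$ possibilities. Each bucket gets slightly fewer linear forms than it needs, and forms shared by all buckets supply the rest. This layout of local and global forms is familiar from maximally recoverable codes \cite{GHJY14}.

The next lemma gives a lossless rank disperser over $\F_2$ for coordinate subspaces. For fields with more than $k$ elements, explicit ones for all subspaces are known \cite{CDG26}.

\begin{lemma}\label{rank}
Fix a constant $c$ and let $2\le k\le m\le k^c$. In time $2^kk^{O(1)}$ one can construct $k^{O(1)}$ maps $\phi:[m]\to\F_2^{k+1}$ such that for every $k$-subset $I\subseteq[m]$, one of them makes the vectors $\phi(v)$, $v\in I$, linearly independent.
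\end{lemma}
\begin{proof}
If $k$ is bounded by a constant, take all maps. So let $k$ be large. Let $d$ be a power of two with $C\log k\le d<2C\log k$, where $C$ is a large constant depending on $c$. Put
$$\kappa=\lfloor2k/d\rfloor,\qquad\Delta=\Big\lfloor\tfrac13\sqrt{k/d}\Big\rfloor,\qquad u=\kappa\lceil\log m\rceil.$$
Embed $[m]$ in the field of order $2^{\lceil\log m\rceil}$ and let $\psi(v)=(1,v,\ldots,v^{\kappa-1})\in\F_2^u$. Any $\kappa$ of these vectors are linearly independent. Let $E_I$ be the $\F_2$-span of $\psi(I)$.

We use the following standard fact. If $M$ is a uniform Toeplitz matrix over $\F_2$, then $Mx$ is uniform for every $x\ne0$, and $\xi^{T}M$ is uniform for every $\xi\neq0$.

{\it Local forms.} For $I\subseteq[m]$ with $\Delta\le|I|\le\kappa$, let $\ell(I)$ be the multiple of $\Delta$ for which $\Delta\le|I|-\ell(I)<2\Delta$. For a $(\kappa+3\Delta)\times u$ matrix $M$, let $M_\ell$ consist of its first $\ell$ rows and $M'_\ell$ of the next $3\Delta$ rows. Call $M$ {\it good} for $I$ if, with $\ell=\ell(I)$,
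\begin{enumerate}
\item $M_\ell$ maps $E_I$ onto $\F_2^\ell$, and
\item $x\mapsto(M_\ell x,M'_\ell x)$ is injective on $E_I$.
\end{enumerate}
The first condition fails only if a nontrivial combination of the rows of $M_\ell$ vanishes on $E_I$. By the union bound, a uniform Toeplitz matrix fails to be good with probability at most
$$2^{\ell-|I|}+2^{|I|-\ell-3\Delta}\le2^{1-\Delta}\le\frac1{4d}.$$
For large $C$ there are at most $2^{k/4}$ sets $I$ and at most $2^{k/4}$ such Toeplitz matrices. Part 2 of Lemma~\ref{greedy} gives, within the time bound, a list ${\cal M}$ of $k^{O(1)}$ matrices such that for any $d$ sets $I$, some $M\in{\cal M}$ is good for all of them.

{\it Global forms.} Let $0\le\nu\le2\Delta d$. Consider the tuples $(V_1,\ldots,V_d)$ of subspaces of $\F_2^{3\Delta}$ whose dimensions are at most $2\Delta$ and add up to $\nu$. Each $V_i$ is spanned by $2\Delta$ vectors, so the tuples can be enumerated through $2^{6\Delta^2d}\le2^{2k/3}$ descriptions. A uniform $(\nu+1)\times3\Delta d$ Toeplitz matrix is injective on $V_1\times\cdots\times V_d$ with probability at least $1/2$. There are $2^{O(\Delta d)}=2^{o(k)}$ such matrices. Part 1 of Lemma~\ref{greedy} gives, within the time bound, a list ${\cal K}_\nu$ of $O(k)$ matrices such that on each of these products one of them is injective.

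{\it The maps.} Call $(\ell_1,\ldots,\ell_d)$ {\it admissible} if every $\ell_i$ is a multiple of $\Delta$ in $[0,\kappa]$,
$$\sum_i|\ell_i-k/d|\le6\Delta d,\qquad\mbox{and}\qquad0\le\nu:=k-\sum_i\ell_i\le2\Delta d.$$
The integers $\ell_i/\Delta-\lfloor k/(d\Delta)\rfloor$ then have absolute values that add up to at most $7d$. So there are at most $2^d\binom{8d}{d}=k^{O(1)}$ admissible tuples.

Let ${\cal H}$ be a pairwise independent family of $k^{O(1)}$ functions $[m]\to[d]$. For every $h\in{\cal H}$, admissible tuple, $M\in{\cal M}$ and $K\in{\cal K}_\nu$, we define a map
$$\phi:[m]\to\F_2^{\ell_1}\times\cdots\times\F_2^{\ell_d}\times\F_2^{\nu+1}=\F_2^{k+1}.$$
Let $i=h(v)$. Among the first $d$ blocks of $\phi(v)$, block $i$ is $M_{\ell_i}\psi(v)$ and the others are zero. The last block is $K(0,\ldots,0,M'_{\ell_i}\psi(v),0,\ldots,0)$, with $M'_{\ell_i}\psi(v)$ in position $i$. There are $k^{O(1)}$ maps in all.

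{\it Correctness.} Let $|I|=k$ and $I_i=I\cap h^{-1}(i)$. By pairwise independence, some $h\in{\cal H}$ satisfies $\sum_i(|I_i|-k/d)^2\le k$. For this $h$ we have $\Delta\le|I_i|\le\kappa$ for all $i$, and
$$\sum_i\big||I_i|-k/d\big|\le\sqrt{kd}\le4\Delta d.$$
Hence the tuple $\ell_i=\ell(I_i)$ is admissible. Take $M\in{\cal M}$ that is good for $I_1,\ldots,I_d$, and put
$$V_i=M'_{\ell_i}(E_{I_i}\cap\ker M_{\ell_i}).$$
By goodness, $\dim V_i=|I_i|-\ell_i<2\Delta$, and these dimensions add up to $\nu$. Take $K\in{\cal K}_\nu$ that is injective on $V_1\times\cdots\times V_d$.

Suppose that $\sum_{v\in I'}\phi(v)=0$ for some $I'\subseteq I$, and let $x_i=\sum_{v\in I'\cap I_i}\psi(v)$. The first $d$ blocks give $M_{\ell_i}x_i=0$, so $M'_{\ell_i}x_i\in V_i$. The last block and the choice of $K$ then give $M'_{\ell_i}x_i=0$ for all $i$. By goodness $x_i=0$. Since $\psi(I_i)$ is linearly independent, $I'$ is empty.\qed
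\end{proof}

\begin{theorem}\label{univ}
For $2\le k\le n$, an $(n,k)$-universal set of size $2^kk^{O(1)}\log n$ can be constructed in time $2^kk^{O(1)}n\log n$.
\end{theorem}
\begin{proof}
For every $h:[n]\to[m]$ from Lemma~\ref{PHF}, every $\phi$ from Lemma~\ref{rank} and every $y\in\F_2^{k+1}$, take the assignment $a_v=\langle\phi(h(v)),y\rangle$. For any $k$ coordinates, some $h$ and $\phi$ make the $k$ vectors $\phi(h(v))$ linearly independent. As $y$ varies, all $2^k$ patterns then appear on these coordinates.\qed
\end{proof}

\section{The Algorithm}
This section reduces learning to the construction of a CFF on $poly(r)$ variables. The idea is to restrict the variables to a sparse set that contains a given term and only a few of the variables that must be set to zero. The number of those variables is raised to the power $r$ in the final count. So we must control it up to a factor $1+O(1/r)$, using only about $s\log n$ hash functions.

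We first construct hash functions that read their seed one symbol at a time. The proof adapts the derandomization of random linear codes by Porat and Rothschild \cite{PR11} to a tree.

\begin{lemma}\label{tree}
Let $w$ be a prime, $\tau\ge1$, $L=\lceil2w\tau\ln(2wn)\rceil$ and $Z=[L]\times\F_w^\tau$. In time $O(n|Z|)$ one can construct functions $g_i^z:[n]\to\F_w$, for $z=(z_0,\ldots,z_\tau)\in Z$ and $0\le i<\tau$, such that
\begin{enumerate}
\item $g_i^z$ depends only on $z_0,\ldots,z_i$;
\item for all distinct $u,v\in[n]$ and $1\le j\le\tau$,
$$\Pr_{z\in Z}[g_i^z(u)=g_i^z(v)\mbox{ for all }i<j]\le3w^{-j}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Identify $[n]$ with a subset of $\F_w^\kappa$, where $n\le w^\kappa\le wn$. The prefixes $(z_0,\ldots,z_i)$ are the nodes of depth $i$ in a forest of $L$ complete $w$-ary trees. We assign a linear form on $\F_w^\kappa$ to each node of depth less than $\tau$, in order of depth, and let $g_i^z$ be the form of $(z_0,\ldots,z_i)$.

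For $x\ne0$, call a node {\it alive} for $x$ if the forms of all its proper ancestors vanish at $x$. There are $Lw^j$ nodes of depth $j$. So it is enough to ensure that, for each $x\neq0$, at most $3L$ of them are alive.

At any moment, the {\it frontier} is the set of nodes that have no form although all their proper ancestors do. Let $\lambda_i=1/(w(\tau+i))$. Define
$$\omega(x)=\exp\Big(\sum_y\lambda_{{\rm depth}(y)}\Big),\qquad\Phi=\sum_{x\ne0}\omega(x),$$
where $y$ ranges over the frontier nodes that are alive for $x$. Initially $\Phi\le wn\,e^{\lambda_0L}$.

Let $y$ be the next node, of depth $i$, and let $A$ be the set of $x\neq0$ for which $y$ is alive. We choose a form $g(x)=\sum_ac_ax_a$ whose kernel contains at most a $1/w$ fraction of the weight $\sum_{x\in A}\omega(x)$. To do so, fix $c_1,c_2,\ldots$ in order. A vector whose last nonzero coordinate is $a$ falls in the kernel for exactly one value of $c_a$. We pick the value that captures the least weight among those vectors of $A$. By keeping a table of partial sums, this takes time $O(w^\kappa)$.

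Now $y$ is replaced in the frontier by its $w$ children. For $x\in A$, the weight $\omega(x)$ is multiplied by $e^{-\lambda_i+w\lambda_{i+1}}$ if $g(x)=0$, and by $e^{-\lambda_i}$ otherwise. Other weights do not change. Since $e^\theta-1\le\theta+\theta^2$ for $0\le\theta\le1$, the total weight of $A$ is multiplied by at most
$$e^{-\lambda_i}\left(1+\frac{e^{w\lambda_{i+1}}-1}{w}\right)\le\exp\left(-\lambda_i+\lambda_{i+1}+w\lambda_{i+1}^2\right)\le1.$$
So with exact arithmetic $\Phi$ never increases. If the weights are computed with relative error $\eta=1/(6|Z|)$, each step multiplies $\Phi$ by at most $1+3\eta$. There are fewer than $|Z|$ steps, so $\Phi\le2wn\,e^{\lambda_0L}$ throughout. Numbers of $O(\log(n|Z|))$ bits give this precision.

When the frontier is the set of nodes of depth $j$, the number of them that are alive for $x$ is
$$\frac{\ln\omega(x)}{\lambda_j}\le2w\tau\big(\ln(2wn)+\lambda_0L\big)\le3L.$$
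Finally, $O(|Z|/w)$ nodes receive a form, each in time $O(wn)$.\qed
\end{proof}

We now define the queries. Let $w$ be a prime with $20r^3\le w\le40r^3$. Let $t\ge0$ be the least integer for which $\sigma:=s/w^t<wr^2$, and put
$$s'=\min\{s,\lfloor(1+2/r)\sigma\rfloor\}.$$
If $t=0$ then $s'=s$, and if $t\ge1$ then $\sigma\ge r^2$. In both cases $r\le s'\le2wr^2$ and $s'+r\le w^3$. Let $B$ be a $(w^3,(s',r))$-CFF whose coordinates are indexed by $\F_w^3$.

Apply Lemma~\ref{tree} with $\tau=t+3$. For $z\in Z$, define the {\it hash} and the {\it color} of a variable $v$ by
$$H_z(v)=(g_0^z(v),\ldots,g_{t+2}^z(v)),\qquad c_z(v)=(g_0^z(v),g_{t+1}^z(v),g_{t+2}^z(v)).$$
For $u\ne v$ we have
\begin{equation}\label{coll}
\Pr_z[H_z(u)=H_z(v)]\le\frac{3}{w^{t+3}}=\frac{3\sigma}{sw^3}<\frac{3}{400\,r^4s}.
\end{equation}
Let ${\cal P}_z$ be the set of tuples $P=(P_1,\ldots,P_t)$ of polynomials in $\F_w[X]$ of degree at most $r$ in which the coefficient of $X^r$ in $P_i$ is $z_{i+1}$. There are $w^{tr}$ such tuples. For $P\in{\cal P}_z$ let
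$$U_{z,P}=\{v\in[n]\ |\ g_i^z(v)=P_i(g_0^z(v))\mbox{ for }i=1,\ldots,t\}.$$
Inside this set the color determines the hash:
\begin{equation}\label{color}
u,v\in U_{z,P}\mbox{ and }c_z(u)=c_z(v)\quad\Longrightarrow\quad H_z(u)=H_z(v).
\end{equation}
A {\it triple} is $(z,P,b)$ with $z\in Z$, $P\in{\cal P}_z$ and $b\in B$. Its assignment $a=a(z,P,b)$ has $a_v=1$ if and only if $v\in U_{z,P}$ and $b_{c_z(v)}=1$.

\begin{lemma}\label{sep}
Let $R\subseteq[n]$ and $S\subseteq W\subseteq[n]$, where $|R|=r$, $|S|\le s$, $|W|\le rs$ and $R\cap S=\emptyset$. For at least a $1/(4r)$ fraction of the $z\in Z$, both of the following hold.
\begin{enumerate}
\item $H_z(u)\ne H_z(v)$ for all $u\in R$ and $v\in W\setminus\{u\}$.
\item Some $a(z,P,b)$ is $1$ on $R$ and $0$ on $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $z$ uniformly and write $g_i=g_i^z$. Let ${\cal E}$ be the event that $g_0$ is injective on $R$. It depends only on $z_0$, and it fails with probability at most $3\binom r2/w\le3/(40r)$.

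When ${\cal E}$ holds, let $I_i$ be the polynomial of degree less than $r$ with $I_i(g_0(u))=g_i(u)$ for all $u\in R$, and put
$$P_i(X)=I_i(X)+z_{i+1}\prod_{u\in R}(X-g_0(u)),\qquad i=1,\ldots,t.$$
Then $P\in{\cal P}_z$ and $R\subseteq U:=U_{z,P}$. Fix $v\in S$. There are two ways in which ${\cal E}$ can hold with $v\in U$.

The first is that $g_0(v)\notin g_0(R)$. Fix any $z_0$ for which this and ${\cal E}$ hold. Both $g_i$ and $I_i$ depend only on $z_0,\ldots,z_i$, and the product in $P_i$ is nonzero at $g_0(v)$. So, given $z_0,\ldots,z_i$, the equation $g_i(v)=P_i(g_0(v))$ holds for exactly one value of $z_{i+1}$. The earlier equations do not involve $z_{i+1}$. Hence all $t$ equations hold with probability exactly $w^{-t}$.

The second is that $g_0(v)=g_0(u)$ for some $u\in R$. Then $v\in U$ forces $g_i(v)=g_i(u)$ for $i=0,\ldots,t$. By Lemma~\ref{tree} and the union bound over $u$, this has probability at most $3rw^{-t-1}$.

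Adding the two cases gives $\Pr[{\cal E}\mbox{ and }v\in U]\le(1+1/r)w^{-t}$. If $|U\cap S|>s'$ then $|U\cap S|>(1+2/r)\sigma$. So by Markov's inequality,
$$\Pr[{\cal E}\mbox{ and }|U\cap S|>s']\le\frac{(1+1/r)\sigma}{(1+2/r)\sigma}=1-\frac1{r+2}.$$
By (\ref{coll}), item 1 fails with probability at most $3/(400r^2)$. Therefore ${\cal E}$, item 1 and $|U\cap S|\le s'$ hold together with probability at least
$$\frac1{r+2}-\frac3{40r}-\frac3{400r^2}\ge\frac1{4r}.$$
In that case, item 1 and (\ref{color}) show that $c_z(R)$ and $c_z(U\cap S)$ are disjoint. Their sizes are at most $r$ and $s'$. So some $b\in B$ is $1$ on the first and $0$ on the second, and $a(z,P,b)$ satisfies item 2.\qed
\end{proof}

For a triple with assignment $a$ and for $\gamma\in\F_w^3$, let $a^{-\gamma}$ be $a$ with all variables of color $\gamma$ set to zero. Call $v$ {\it critical} for the triple if
$$a_v=1,\qquad f(a)=1,\qquad f(a^{-c_z(v)})=0.$$
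The algorithm is in Figure~\ref{Alg}. Isolating a term and then querying below the isolating assignment is an idea of Macula et al.\ \cite{MP04,MRY04}. Keeping the maximal candidates is as in \cite{ABM}.

\begin{figure}[h!]
\begin{center}
\fbox{\fbox{\begin{minipage}{30em}
\begin{tabbing}
xxxx\=xxxx\=xxxx\= \kill
{\bf Learn$(n,s,r,B)$}\\
1) Construct the functions $g_i^z$ of Lemma~\ref{tree} with $\tau=t+3$.\\
2) For every triple, query $a=a(z,P,b)$ and all $a^{-\gamma}$, $\gamma\in\F_w^3$.\\
3) For every $v\in[n]$, count the $z\in Z$ such that\\
\> $v$ is critical for some triple $(z,P,b)$.\\
4) $V\gets$ the variables whose count is at least $|Z|/(4r)$.\\
5) For every triple $(z,P,b)$ with $f(a(z,P,b))=1$\\
\> $C\gets$ the variables of $V$ that are critical for the triple.\\
\> If $c_z$ is injective on $C$, record $C$ as a candidate.\\
6) Output the disjunction of the inclusion-maximal candidates.
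\end{tabbing}
\end{minipage}}}
\end{center}
\caption{Learning an $s$-term $r$-MDNF from a $(w^3,(s',r))$-CFF $B$.}
\label{Alg}
\end{figure}

\begin{lemma}\label{red}
Suppose $|B|\le\Lambda_0\binom{s'+r}{r}$. The algorithm in Figure~\ref{Alg} non-adaptively and properly learns $s$-term $r$-MDNF. It asks at most
$$Q=O\big(r^{22}\Lambda_0\log^2s\cdot N(s,r)\log n\big)$$
queries and, given $B$, runs in time $O(nQ)$.
\end{lemma}
\begin{proof}
Let $W$ be the set of relevant variables of the target $f$. We use two facts.
\begin{enumerate}
\item If $v$ is critical for $(z,P,b)$, then every term satisfied by $a(z,P,b)$ contains a critical variable $u$ with $H_z(u)=H_z(v)$.
\item Let $T$ be a term of $f$. For at least $|Z|/(4r)$ values of $z$ there is a triple $(z,P,b)$ whose assignment satisfies $T$, whose critical variables in $W$ are exactly those of $T$, and for which $c_z$ is injective on $T$.
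\end{enumerate}
For 1, such a term is not satisfied by $a^{-c_z(v)}$. So it contains a variable $u$ with $a_u=1$ and $c_z(u)=c_z(v)$. This $u$ is critical, and (\ref{color}) applies.

For 2, form $S$ by picking, from every other term, one variable outside $T$. Extend $T$ to a set $R$ of size $r$ disjoint from $S$, and apply Lemma~\ref{sep}. The resulting assignment satisfies $T$ and no other term, so all variables of $T$ are critical. If $v\in W$ is critical, fact 1 gives $H_z(v)=H_z(u)$ for some $u\in T$, and then $v=u$ by item 1 of Lemma~\ref{sep}. The same item and (\ref{color}) show that $c_z$ is injective on $T$.

By fact 2, $W\subseteq V$. If $v\notin W$ is counted for $z$, then by fact 1 it has the same hash as a variable of $W$. By (\ref{coll}), this happens for at most a $3/(400r^3)<1/(4r)$ fraction of the $z$. Hence $V=W$.

By fact 2, every term is now a candidate. Conversely, let $C$ be a candidate and let $T$ be a term satisfied by its assignment. For $v\in C$, fact 1 gives a critical $u\in T\subseteq V$ of the same color. Then $u\in C$, and $u=v$ because $c_z$ is injective on $C$. So $C\subseteq T$. Since no term contains another, the maximal candidates are exactly the terms.

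We now count the queries. If $t\ge1$ then $\sigma\ge r^2$, so $s'+r\le(1+3/r)\sigma$ and
$$w^{tr}\binom{s'+r}{r}\le\frac{(1+3/r)^r(w^t\sigma)^r}{r!}\le\frac{e^3s^r}{r!}\le e^3\binom{s+r}{r}.$$
The resulting bound also holds for $t=0$, where $s'=s$. Since $w^t\le s$ and $\tau=O(\log s)$, we have $|Z|=Lw^{t+3}=O(w^4s\log s\log n)$. The number of queries is therefore at most
$$|Z|\,w^{tr}\,|B|\,(w^3+1)=O\left(r^{21}\Lambda_0\cdot s\binom{s+r}{r}\log s\log n\right).$$
The stated bound follows from $s\binom{s+r}{r}\le N(s,r)\cdot r\log(s+1)$.

For the time, enumerate ${\cal P}_z$ depth first, keeping the set of variables that satisfy the equations chosen so far. This produces the sets $U_{z,P}$ in amortized time $O(nr)$ each. Steps 2--5 then take time $O(n)$ per query. In Step 6, scan the candidates by decreasing size and compare each with the at most $s$ terms already found. This takes time $O(rs)=O(rn)$ per triple, and each triple accounts for more than $r$ queries.\qed
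\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $2\le r\le s$ and $n\ge s+r$. There is a deterministic non-adaptive proper learning algorithm for $s$-term $r$-MDNF that asks at most
$$Q=\Lambda\,\log^2s\cdot N(s,r)\log n$$
queries and runs in time $O(nQ)$, where
\begin{enumerate}
\item $\Lambda=2^{O(\log^2r\cdot\log\min\{2s/r,\,r\})}\le2^{O(\log^3r)}$ for all $n$, $s$ and $r$;
\item $\Lambda=r^{O(1)}$ if $r^{1+\epsilon}\le\log(nN(s,r))$ for a constant $\epsilon>0$;
\item $\Lambda=r^{O(1)}$ if $s-r=O(\sqrt{r\log r})$.
\end{enumerate}
In each case, an $(n,(s,r))$-CFF of size at most $Q$ can be constructed in time $O(nQ)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{red}, it remains to construct $B$. It has $w^3=O(r^9)$ coordinates, and $\binom{s'+r}{r}\le\binom{s+r}{r}\le N(s,r)$.

For 1, use part 1 of Theorem~\ref{small}. Since $s'\le\min\{s,2wr^2\}$, we have $\log(2s'/r)=O(\log\min\{2s/r,r\})$.

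For 2, we may assume $\epsilon\le1$. Use part 2 of Theorem~\ref{small}. The additional time $2^{r^{1+\epsilon}}$ is at most $nN(s,r)$.

For 3, we may assume that $r$ is large, since otherwise 1 applies. Then $t=0$ and $s'=s$. Let $B$ be the $(w^3,s+r)$-universal set of Theorem~\ref{univ}. The binary entropy satisfies $H_2(1/2-x)\ge1-4x^2$, so (\ref{mode}) gives
$$2^{s+r}\le(s+r+1)\,2^{(s-r)^2/(s+r)}\binom{s+r}{r}=r^{O(1)}\binom{s+r}{r}.$$
Thus $\Lambda_0=r^{O(1)}$.

Finally, Lemma~\ref{sep} with $W=S$ shows that the assignments $a(z,P,b)$ form an $(n,(s,r))$-CFF.\qed
\end{proof}

\end{document}
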